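# Sharp dimension-free mixing of exact and Metropolized Gibbs samplers for Bayesian hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani and Zanella proved that the exact Gibbs sampler for a two-level model with an exponential family prior mixes from warm starts in a number of steps that stays bounded as the number of groups grows. We extend this theorem to general smooth priors and inexact updates of the group parameters, and we prove matching lower bounds. For reversible updates, the limiting convergence rate is given by a finite-dimensional equation in the autocovariances of the score. Under a semicontinuity condition, the whole chain is dimension-free if and only if the local updates have a uniform spectral gap. The hyperparameters mix in bounded time as soon as these updates are ergodic, and we compute the exact limit of their worst-case distance to stationarity.

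## 1 Introduction

Posteriors of hierarchical models are usually explored by updating group parameters and hyperparameters in turn. Outside conjugate families, the first update is rarely an exact draw, and a Metropolis step takes its place. We determine how fast such schemes converge from warm starts when the number of groups is large.

### 1.1 Hierarchical models

Consider the model
$$
Y_j\mid\theta_j,\psi\sim p(\cdot\mid\theta_j,\psi),\qquad \theta_j\mid\psi\overset{\rm iid}{\sim}p(\cdot\mid\psi),\qquad \psi\sim p_0,\qquad j=1,\dots,J, \tag{1}
$$
with $\psi\in\mathbb R^D$ and $J\to\infty$. The main theorem of Ascolani and Zanella [5, Theorem 4.2] states that the exact two-block Gibbs sampler has $O_P(1)$ warm-start mixing times. It requires a well-specified model, a likelihood free of $\psi$, an exponential family prior $p(\cdot\mid\psi)$ and regularity conditions (B1)–(B6).

We allow each $\theta_j$ to be moved by an arbitrary invariant Markov kernel. We assume only a Bernstein–von Mises theorem for $\psi$, differentiability in quadratic mean, and continuity of the kernels at one point. Theorem 3.1 and its consequences give the following.

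- **The exact rate.** Let the local kernels be reversible, with worst-case $L^2$ norm $\kappa<1$ depending continuously on $\psi$. For large $J$ the distance to stationarity after $t$ steps is of exact order $\rho^t$, where
$$
\rho=\inf\Big\{z\in(\kappa,1]:\ (1-z)\sum_{k\ge0}z^{-k-1}C_k\preceq\mathcal I\Big\}. \tag{2}
$$
Here $\mathcal I$ is the information matrix of the marginal model, and $C_k$ is the lag-$k$ autocovariance of the conditional score along the local chain.
- **A converse.** If the local kernels are reversible and $\kappa=1$, the mixing time diverges, however $\psi$ is updated.
- **The hyperparameters.** Their worst-case distance to stationarity has an explicit limit. With reversible ergodic local kernels they mix in bounded time, even when the whole chain does not.
- **The exact sampler.** Its worst-case distance also has an explicit limit. This replaces the term $\log M$ in the bound of [5] for $M$-warm starts by $\frac12\log\log M$.

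### 1.2 Related literature

The closest result is due to Ascolani, Roberts and Zanella [4, Corollary 2]. They obtain bounded mixing times for random-scan Metropolis-within-Gibbs under the hypotheses of [5] and a uniform lower bound on conditional conductances. Their proof compares the chain with the exact sampler. Comparisons of this kind are also available for spectral gaps [3, 16] and weak Poincaré inequalities [7]. They bound the convergence time by combining that of the exact sampler with those of the local kernels, and do not identify the rate. Section 3.3 shows that the product bound for spectral gaps can lose an arbitrarily large factor.

For the exact sampler, the link between the rate and the fraction of missing information is classical [14, 17]. Kamatani [11] used local asymptotic normality to prove consistency of ergodic averages from a stationary start, and Lemma A.3 below is in the same spirit. The analysis of Gaussian Gibbs samplers through products of projections goes back to Amit [1].

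We take from [5] the strategy of passing to a limiting chain under warm starts. We also use the convergence of Hilbert spaces of Kuwae and Shioya [13] and Borell's noise stability inequality [6]. To our knowledge, the rate (2), the converse and the result on hyperparameters are new.

### 1.3 Sketch of the main arguments and structure of the paper

Inexact updates admit no reduction to finitely many sufficient statistics. We instead follow all normalized sums $J^{-1/2}\sum_jf(Y_j,\theta_j)$ at once. Together with the rescaled $\psi$, they converge to an infinite-dimensional Gaussian autoregression.

This limit alone does not control total variation, because a test function may be asymptotically uncorrelated with every function of these sums. The key step is Lemma A.4. After an update of $\psi$, this invisible part of a test function has negligible conditional mean given $\psi$. The local updates therefore contract it as if $\psi$ were known.

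Section 2 gives the assumptions and the limiting operators. Section 3 contains the results, Section 4 examples and Section 5 open questions. All proofs are in the Appendix.

## 2 Metropolized Gibbs samplers and asymptotics

### 2.1 Setup and notation

The variables $Y_j$ and $\theta_j$ take values in standard Borel spaces. Densities are taken with respect to $\sigma$-finite measures, and all densities and kernels are jointly measurable. Write $\pi_{\psi,y}$ for the conditional law, or density, of $\theta_j$ given $\psi$ and $Y_j=y$. The posterior is
$$
\pi_J(d\psi,d\boldsymbol\theta)=\pi_J(d\psi)\prod_{j=1}^J\pi_{\psi,Y_j}(d\theta_j).
$$

Let $K_{\psi,y}$ be a $\pi_{\psi,y}$-invariant Markov kernel. We use three $\pi_J$-invariant kernels:

- $L_J$ moves the $\theta_j$ independently according to $K_{\psi,Y_j}$;
- $E_J$ draws $\boldsymbol\theta$ exactly given $\psi$;
- $G_J$ draws $\psi$ exactly given $\boldsymbol\theta$.

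The sampler is $P_J=L_JG_J$, and the case $L_J=E_J$ is the one studied in [5]. Inexact updates of $\psi$ are treated in Section 3.4.

For $M>1$ define
$$
d_J(t,M)=\sup_{\mu\le M\pi_J}\|\mu P_J^t-\pi_J\|_{TV},\qquad t_J(\epsilon,M)=\inf\{t\ge0:d_J(t,M)<\epsilon\},
$$
where $\mu$ ranges over probability measures. Define $d_J^\psi$ and $t_J^\psi$ in the same way, using the $\psi$-marginals of $\mu P_J^t$ and $\pi_J$. Both distances are nonincreasing in $t$, since $P_J$ preserves the constraint $\mu\le M\pi_J$.

### 2.2 Assumptions on the model and the local kernels

The data are i.i.d. from a law $Q$, which need not belong to the model. Fix an interior parameter value $\psi^*$. Put $\nu_\psi(dy,d\theta)=Q(dy)\pi_{\psi,y}(d\theta)$ and $\nu=\nu_{\psi^*}$.

**(A1)** There are a positive definite matrix $\mathcal I$ and statistics $\Delta_J=O_P(1)$ such that, in probability,
$$\big\|\mathcal L\big(\sqrt J(\psi-\psi^*)\mid Y_{1:J}\big)-N(\Delta_J,\mathcal I^{-1})\big\|_{TV}\to0 .$$

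**(A2)** There is $s\in L^2(\nu)^D$, the *conditional score*, such that as $b\to0$,
$$\iint\Big(\sqrt{\pi_{\psi^*+b,y}}-\sqrt{\pi_{\psi^*,y}}-\tfrac12b^\top s\sqrt{\pi_{\psi^*,y}}\Big)^2d\theta\,Q(dy)=o(|b|^2).$$

**(A3)** As $\psi\to\psi^*$, $\ \int\|K_{\psi,y}(\theta,\cdot)-K_{\psi^*,y}(\theta,\cdot)\|_{TV}\,\nu(dy,d\theta)\to0$.

Assumption (A1) follows from (B1)–(B3) of [5], by Lemma 4.3 there. See [12] for misspecified models. The other two assumptions are usually easy to check.

**Lemma 2.1.**

(a) Suppose that $Q=p(\cdot\mid\psi^*)$ is the marginal law of $Y_j$ under the model, and that the joint density $p(y,\theta\mid\psi)$ is differentiable in quadratic mean at $\psi^*$ with score $\dot\ell$. Then (A2) holds with $s=\dot\ell-\mathbb E[\dot\ell\mid Y]$.

(b) Under (A2), condition (A3) holds for exact updates of $\theta_j$ or of a block of its coordinates. It also holds for Metropolis–Hastings updates whose proposal kernels satisfy (A3), and for compositions of such updates.

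*Remark.* If the likelihood is free of $\psi$, the differentiability in (a) follows from that of the prior $p(\theta\mid\psi)$. For an exponential family it suffices that the natural parameter be differentiable at $\psi^*$, with value in the interior of the natural parameter space. With this proviso, which the Gaussian priors used in [5] satisfy, our setting contains that of [5, Theorem 4.2]. Conditions (B4)–(B6) are not needed.

Let $\|K_{\psi,y}\|$ be the norm on mean-zero functions in $L^2(\pi_{\psi,y})$, and set
$$
\kappa(\psi)=\operatorname*{ess\,sup}_{y\sim Q}\|K_{\psi,y}\|,\qquad \kappa=\kappa(\psi^*),\qquad \bar\kappa=\lim_{\delta\downarrow0}\sup_{|\psi-\psi^*|\le\delta}\kappa(\psi).
$$
Thus $\kappa\le\bar\kappa\le1$, and $\bar\kappa=\kappa$ when $\kappa(\cdot)$ is upper semicontinuous at $\psi^*$.

### 2.3 The limiting operators

Let $H$ be the real Hilbert space of $f\in L^2(\nu)$ with $\mathbb E_\nu[f\mid Y]=0$. By (A2), every bounded $g$ satisfies
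$$
\nu_{\psi^*+b}(g)=\nu(g)+b^\top\nu(sg)+o(|b|). \tag{3}
$$
Taking $g$ to be a function of $y$ shows that the components of $s$ lie in $H$.

Define $K:H\to H$ and $S:\mathbb R^D\to H$ by
$$
Kf(y,\theta)=\int f(y,\theta')K_{\psi^*,y}(\theta,d\theta'),\qquad Sb=b^\top\mathcal I^{-1/2}s .
$$
Then $\|K\|=\kappa$. Put
$$
C_k=\nu\big(s\,(K^ks)^\top\big),\qquad V=S^*S,\qquad \gamma=(1+\|V\|)^{-1}.
$$
For exponential families, $\gamma$ is the constant $\gamma(\psi^*)$ of [5, Corollary 4.6].

On $\mathcal H=\mathbb R^D\oplus H$ define $\mathsf L(a,f)=(a,Kf)$, $\ \mathsf E(a,f)=(a,0)$, and
$$
\mathsf G(a,f)=(a-b,\ f+Sb),\qquad\text{where } b=(I+V)^{-1}(a-S^*f). \tag{4}
$$
The operator $\mathsf G$ is the orthogonal projection onto $\{(S^*f,f):f\in H\}$. One sweep of the sampler corresponds to $\mathsf A=\mathsf{LG}$.

Finally, let $(Z,Z')$ be standard normal variables with correlation $r\in[0,1]$. Choose $z_M$ with $\Pr(Z>z_M)=1/M$, and define
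$$
\Psi_M(r)=\sup_{w\in\mathbb R}\big\{M\Pr(Z>z_M,\,Z'>w)-\Pr(Z'>w)\big\}.
$$

**Lemma 2.2.** The function $\Psi_M$ is continuous and nondecreasing, $\Psi_M(1)=1-1/M$, and
$$
\frac{Me^{-z_M^2}}{2\pi}\,r\le\Psi_M(r)\le r\sqrt{\tfrac12\log M}.
$$
Moreover $\Psi_2(r)=\arcsin(r)/\pi$.

## 3 Hierarchical models with generic priors and generic local updates

### 3.1 Main result

**Theorem 3.1.** Assume (A1)–(A3), and fix $t\ge1$ and $M>1$. The following hold as $J\to\infty$.

(i) $d_J^\psi(t,M)\to\Psi_M(\|\mathsf A^t\mathsf E\|)$ in probability.

(ii) For the whole chain,
$$
\Psi_M\big(\|\mathsf A^t\|\vee\|K^t\|\big)-o_P(1)\ \le\ d_J(t,M)\ \le\ \frac{\sqrt{M-1}}2\big(\|\mathsf A^t\|\vee\bar\kappa^{\,t}\big)+o_P(1).
$$

(iii) For the exact Gibbs sampler, $d_J(t,M)\to\Psi_M\big((1-\gamma)^{t-1/2}\big)$ in probability.

*Remark.* The theorem assumes neither reversibility nor a spectral gap. If $K$ is self-adjoint and $\bar\kappa=\kappa$, both sides of (ii) involve the same number. For $M=2$ they then differ by a factor of at most $\pi/2$, for every $t$.

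### 3.2 Implications for mixing times

Call $K$ *standard* if it is self-adjoint or a finite product of positive semidefinite contractions. The first case covers every Metropolis–Hastings update. The second covers systematic Gibbs sweeps within a group, as used in models with further nested levels of fixed size.

**Corollary 3.2.** Assume (A1)–(A3), and let $M>1$ and $0<\epsilon<1-1/M$.

(a) If $\bar\kappa<1$, then with probability tending to one
$$
t_J(\epsilon,M)\le1+\frac{2}{\gamma(1-\bar\kappa^2)}\log\frac{\sqrt{M-1}}{2\epsilon}.
$$

(b) If $K$ is standard and $\kappa=1$, then $t_J(\epsilon,M)\to\infty$ in probability.

(c) Let $K$ be standard. Then $t_J^\psi(\epsilon,M)=O_P(1)$ for all $(\epsilon,M)$ if and only if $\nu(sf)=0$ for every $f\in H$ with $Kf=f$. This holds in particular if $K_{\psi^*,y}$ is ergodic for $Q$-almost every $y$.

(d) For the exact sampler with $\gamma<1$, with probability tending to one
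$$
t_J(\epsilon,M)\le\frac32+\frac{\frac12\log(\frac12\log M)-\log\epsilon}{-\log(1-\gamma)}.
$$

Hence, for standard $K$ with $\bar\kappa=\kappa$, the whole chain is dimension-free if and only if $\kappa<1$.

### 3.3 Analysis of the limiting chain

**Theorem 3.3.** Assume (A1)–(A3). Let $K$ be self-adjoint with $\kappa<1$, and define $\rho$ by (2). Then $\rho<1$, and for every $t\ge1$ and $M>1$,
$$
\Psi_M(\rho^t)-o_P(1)\le d_J(t,M)\le\frac{\sqrt{M-1}}2(\rho\vee\bar\kappa)^{t-1}+o_P(1).
$$

Suppose that $\rho>0$ and $\bar\kappa\le\rho$; the latter holds whenever $\bar\kappa=\kappa$. Then there is $c_M$, depending only on $M$, such that for each $\epsilon\in(0,1-1/M)$, with probability tending to one,
$$
\Big|t_J(\epsilon,M)-\frac{\log(1/\epsilon)}{\log(1/\rho)}\Big|\le2+\frac{c_M}{\log(1/\rho)}.
$$

If $K$ is positive semidefinite, then
$$
\tau_1\vee\tau_2\le\frac1{1-\rho}\le\tau_1+\tau_2,\qquad \tau_1=\frac1{1-\kappa},\quad \tau_2=\lambda_{\max}\Big(\mathcal I^{-1}\sum_{k\ge0}C_k\Big). \tag{5}
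$$

*Remark.* The comparison bound of [3, 16], applied to the limit, gives the product $\tau_1(1+\|V\|)$. By (5), the slowest groups contribute only an additive term, while $\tau_2$ is an average over groups.

For example, let a random fraction $1/\tau_1$ of the groups stay put with probability $\kappa$ and otherwise update exactly. Let the other groups always update exactly, and include this independent label in $Y_j$. Then $C_k=\kappa^kC_0/\tau_1$ for $k\ge1$, so $1/(1-\rho)\le\tau_1+2\|V\|$. When $\tau_1=\|V\|$, the product bound has the order of the square of the true value.

### 3.4 Inexact updates of the hyperparameters

Let $G_J'$ be a kernel that moves only $\psi$ and leaves $\pi_J(d\psi\mid\boldsymbol\theta)$ invariant. The criterion of Corollary 3.2 survives this change. Part (b) below combines our bounds with a comparison argument in the style of [4, 7, 16].

**Proposition 3.4.** Assume (A1)–(A3).

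(a) For every choice of $G'_J$, the sampler $L_JG_J'$ satisfies $d_J(t,M)\ge\Psi_M(\|K^t\|)-o_P(1)$. In particular, Corollary 3.2(b) still holds.

(b) Let $G_J'$ be random walk Metropolis with $N(0,\Lambda/J)$ increments, for a fixed positive definite $\Lambda$. If $\bar\kappa<1$, there is $r<1$ such that both $L_JG'_J$ and $\frac12(L_J+G'_J)$ satisfy
$$d_J(t,M)\le\tfrac12\sqrt{M-1}\,r^t+o_P(1).$$

## 4 Examples

In this section the data come from the model and the likelihood is free of $\psi$.

### 4.1 Models with binary and categorical data

**Proposition 4.1.** Assume (A1).

(a) Let $Y_j$ take finitely many values, and let $p(\theta\mid\psi)$ be any prior that is differentiable in quadratic mean at $\psi^*$. Update $\theta_j$ by Metropolis–Hastings with the prior as proposal. Then (A2) and (A3) hold, and $\bar\kappa<1$.

(b) Let $Y_j\sim\mathrm{Binomial}(m,(1+e^{-\theta_j})^{-1})$ and $\theta_j\sim N(\mu,\tau^{-1})$, with $\psi=(\mu,\tau)$. Update $\theta_j$ by random walk Metropolis with fixed Gaussian increments. Then (A2) and (A3) hold, and $\bar\kappa=\kappa<1$.

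Part (a) and Proposition 3.4 give a dimension-free sampler that uses no conjugacy. Part (b) shows that (2) is the exact rate for the logistic model that motivates [4, 5].

### 4.2 Heavy-tailed group effects

**Proposition 4.2.** Keep the likelihood and the local updates of Proposition 4.1(b). Let $\theta_j-\psi$ have a Student distribution with $\alpha>0$ degrees of freedom, and let $p_0$ be a positive continuous density on $\mathbb R$. For $0<\epsilon<1-1/M$,
$$
t_J^\psi(\epsilon,M)=O_P(1),\qquad t_J(\epsilon,M)\to\infty\quad\text{in probability}.
$$
For the exact sampler, both mixing times are $O_P(1)$.

## 5 Future works

Our results concern warm starts and fixed $D$, with $J\to\infty$ taken before $t\to\infty$. They make no claim about spectral gaps at finite $J$. We have not determined the order of divergence when $\kappa=1$, the behaviour of the whole chain when $\kappa<\bar\kappa=1$, or the exact rate when $\psi$ is updated inexactly. It would also be interesting to know whether cold starts exhibit cutoff at time $\log J/(2\log(1/\rho))$.

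## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

(a) Let $\xi_\psi(y)=\sqrt{p(y,\cdot\mid\psi)}\in L^2(d\theta)$ and $\xi=\xi_{\psi^*}$. The square root of the density of $\nu_\psi$ is $\eta_\psi(y)=\|\xi(y)\|\,\xi_\psi(y)/\|\xi_\psi(y)\|$. It satisfies
$$\|\eta_\psi(y)-\xi(y)\|\le2\|\xi_\psi(y)-\xi(y)\|,$$
whichever conditional law is chosen where $\xi_\psi(y)=0$.

Take $b_n\to0$ with $b_n/|b_n|\to b$. By assumption, $(\xi_{\psi^*+b_n}-\xi)/|b_n|\to\frac12b^\top\dot\ell\,\xi$ in $L^2(dy\,d\theta)$. Along a subsequence, the convergence holds in $L^2(d\theta)$ for almost every $y$, with norms dominated by a function in $L^2(dy)$.

At $\xi(y)\ne0$, the derivative of $x\mapsto\|\xi(y)\|x/\|x\|$ is the projection orthogonal to $\xi(y)$. Dominated convergence therefore gives
$$(\eta_{\psi^*+b_n}-\xi)/|b_n|\to\tfrac12b^\top(\dot\ell-\mathbb E[\dot\ell\mid Y])\,\xi\quad\text{in }L^2(dy\,d\theta).$$
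Every sequence $b_n\to0$ has such a subsequence, so (A2) holds.

(b) Write $\|\cdot\|_1$ for the total mass norm of signed measures. For a Markov kernel $N$ and finite measures $\alpha,\alpha'$, we have $\|(\alpha-\alpha')\otimes N\|_1=\|\alpha-\alpha'\|_1$. Taking marginals contracts this norm, so any measure $\Pi$ with first marginal $\alpha$ satisfies
$$
\|\Pi-\alpha\otimes N\|_1\le2\|\Pi-\alpha'\otimes N\|_1. \tag{6}
$$
Since (A2) implies $\|\nu_\psi-\nu\|_1\to0$, condition (A3) is equivalent to
$$
\|\nu_\psi\otimes K_\psi-\nu\otimes K_{\psi^*}\|_1\to0. \tag{7}
$$

For exact updates, apply (6) with $\Pi=\nu$ and $\alpha'\otimes N=\nu_\psi$.

For a Metropolis–Hastings kernel $N$ with target $\alpha$ and proposal $q$, the measure of accepted moves is the minimum of $\alpha\otimes q$ and its transpose [18]. The remaining mass lies on the diagonal and makes the first marginal equal to $\alpha$. Two such kernels thus satisfy
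$$
\|\alpha\otimes N-\alpha'\otimes N'\|_1\le5\|\alpha\otimes q-\alpha'\otimes q'\|_1 . \tag{8}
$$
Integrating over $y$ gives (7).

For a composition, the triangle inequality and the invariance of $\nu$ bound the integral in (A3) by the sum of the integrals for the factors. ∎

### A.2 Proof of Lemma 2.2

Let $\phi_\varrho$ be the bivariate standard normal density with correlation $\varrho$. It is the derivative in $\varrho$ of the orthant probability, so
$$\Psi_M(r)=M\sup_w\int_0^r\phi_\varrho(z_M,w)\,d\varrho.$$
We have $0\le\phi_\varrho\le(2\pi\sqrt{1-\varrho^2})^{-1}$, with equality on the right at the origin. This gives continuity, monotonicity and the formula for $\Psi_2$. The lower bound follows from $\phi_\varrho(z,z)\ge e^{-z^2}/(2\pi)$, and the value at $r=1$ is immediate from the definition.

The law of $Z$ given $Z>z_M$ has relative entropy $\log M$ with respect to $N(0,1)$. By the Gaussian logarithmic Sobolev inequality [8], the Ornstein–Uhlenbeck kernel with correlation $r$ multiplies relative entropy by at most $r^2$. Pinsker's inequality gives the upper bound. ∎

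### A.3 Convergence of the operators

After a linear reparametrization we may assume $\mathcal I=I$. Put
$$
v=\sqrt J(\psi-\psi^*),\qquad u=v-\Delta_J,\qquad \Sigma_J=J^{-1/2}\sum_js(Y_j,\theta_j).
$$
Let $\psi_v=\psi^*+v/\sqrt J$, replaced by $\psi^*$ if it falls outside the parameter space. Write $\nu_{J,v}=\nu_{\psi_v}^{\otimes J}$.

For fixed $v$, (A2) gives local asymptotic normality [19, Theorem 7.2]:
$$
\log\frac{d\nu_{J,v}}{d\nu_{J,0}}=v^\top\Sigma_J-\tfrac12v^\top Vv+o_P(1)\quad\text{under }\nu_{J,0}. \tag{9}
$$
Hence $\nu_{J,v}$ and $\nu_{J,0}$ are mutually contiguous. By Le Cam's third lemma [19, Chapter 6], for every $f\in H$,
$$
Z_J(f):=J^{-1/2}\sum_jf(Y_j,\theta_j)-v^\top S^*f\ \Rightarrow\ N(0,\|f\|^2)\quad\text{under }\nu_{J,v}. \tag{10}
$$

Let $\mathbb P_J=Q^{\otimes J}\otimes\pi_J$ be the joint law of the data and $(\boldsymbol\theta,v)$. Let
$$\mathbb P_J'=\phi(v-\Delta_J)\,\nu_{J,v}(dy,d\boldsymbol\theta)\,dv,$$
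where $\phi$ is the standard normal density. By (A1), $\|\mathbb P_J-\mathbb P'_J\|_1\to0$.

**Lemma A.1.** Let $R_J(y,\boldsymbol\theta,v)\ge0$ be uniformly bounded. Suppose that, for each fixed $v$, it tends to zero in probability under $\nu_{J,v}$, or equivalently under $\nu_{J,0}$. Then its expectation tends to zero under both $\mathbb P_J'$ and $\mathbb P_J$.

*Proof.* Assume $R_J\le1$. Since $\phi\le1$,
$$\mathbb P_J'(R_J)\le\mathbb P_J'(|v|>C)+\int_{|v|\le C}\nu_{J,v}(R_J)\,dv.$$
The integral tends to zero by dominated convergence. The first term is uniformly small for large $C$, because $\Delta_J$ is tight. ∎

For $x=(a,f)\in\mathcal H$ set
$$
X_J(x)=a^\top u+Z_J(f),\qquad e_{J,x}=\exp\big(iX_J(x)+\tfrac12\|x\|^2\big).
$$
By Lemma A.1, changing the version of $f$ affects $X_J(x)$ only on an event of vanishing probability, which we ignore. Norms and inner products of functions of $(\psi,\boldsymbol\theta)$ are taken in $L^2(\pi_J)$.

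**Lemma A.2.** For every $x\in\mathcal H$, $\ \|L_Je_{J,x}-e_{J,\mathsf Lx}\|\to0$ in probability. The same holds for the pairs $(L_J^*,\mathsf L^*)$ and $(E_J,\mathsf E)$.

*Proof.* The factor $e^{ia^\top u}$ commutes with $L_J$. By Lemma A.1, it is enough to fix $v$ and show that, in $L^2(\nu_{J,v})$,
$$
L_Je^{iZ_J(f)}-\exp\big\{iZ_J(Kf)-\tfrac12(\|f\|^2-\|Kf\|^2)\big\}\to0. \tag{11}
$$
Write $K_v$ for the local operator at $\psi_v$. First let $f$ be bounded. A Taylor expansion gives, uniformly,
$$
K_ve^{if/\sqrt J}=\exp\Big\{\frac{iK_vf}{\sqrt J}-\frac{K_v(f^2)-(K_vf)^2}{2J}+O(J^{-3/2})\Big\}.
$$
We multiply these expressions over $j$.

By (A3) and $\|\nu_{\psi_v}-\nu\|_1\to0$, the average of $K_v(f^2)-(K_vf)^2$ over the groups tends in probability to $\|f\|^2-\|Kf\|^2$.

For the same reason, the variance of $J^{-1/2}\sum_j(K_vf-Kf)(Y_j,\theta_j)$ tends to zero. By invariance and (3), its mean is
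$$
\sqrt J\,\nu_{\psi_v}(K_vf-Kf)=\sqrt J\,\nu_{\psi_v}(f-Kf)\to v^\top S^*(f-Kf).
$$
This proves (11) for bounded $f$.

Bounded functions are dense in $H$. By (10),
$$\nu_{J,v}\big(|e^{iZ_J(f)}-e^{iZ_J(f')}|^2\big)\to2-2e^{-\|f-f'\|^2/2}.$$
Since $L_J$ contracts $L^2(\nu_{J,v})$ and $K$ contracts $H$, (11) extends to all $f\in H$.

The adjoint $L_J^*$ is built from the time-reversed local kernels. These satisfy (A3), because (7) is symmetric under reversal. Finally, $E_J$ is the case of exact updates, for which $K=0$. ∎

Since $u$ is asymptotically standard normal under $\pi_J$, it follows that
$$
\pi_J(e_{J,x})=\pi_J(E_Je_{J,x})=\pi_J(e_{J,\mathsf Ex})+o_P(1)\to1\quad\text{in probability}. \tag{12}
$$

On mean-zero functions, a tensor product of invariant kernels has norm equal to the largest norm of its factors. This follows from the orthogonal Hoeffding decomposition. Applying it conditionally on $\psi$ gives, for every bounded $R$,
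$$
\|L_JR\|^2\le\|E_JR\|^2+\bar\kappa^2\|R-E_JR\|^2+\delta_J\|R\|_\infty^2. \tag{13}
$$
Here $\delta_J=\pi_J\big[(\max_j\|K_{\psi,Y_j}\|^2-\bar\kappa^2)_+\big]$, which tends to zero in probability by Lemma A.1.

**Lemma A.3.** Let $m_J=(I+V)^{-1}(\Sigma_J-V\Delta_J)$. In probability,
$$
\int\big\|\pi_J(du\mid\boldsymbol\theta)-N(m_J,(I+V)^{-1})\big\|_{TV}\,\pi_J(d\boldsymbol\theta)\to0, \tag{14}
$$
and $\|G_Je_{J,x}-e_{J,\mathsf Gx}\|\to0$ for every $x\in\mathcal H$.

*Proof.* With respect to $Q^{\otimes J}(dy)\,d\boldsymbol\theta\,dv$, the law $\mathbb P'_J$ has density $p_J=\phi(v-\Delta_J)\prod_j\pi_{\psi_v,Y_j}(\theta_j)$. Define
$$
q_{J,C}=\mathbf 1\{|\Delta_J|\vee|\Sigma_J|\le C\}\,\phi(v-\Delta_J)\,e^{v^\top\Sigma_J-v^\top Vv/2}\prod_j\pi_{\psi^*,Y_j}(\theta_j).
$$
The factor in front of the product is at most $e^{C|v|}\sup_{|\Delta|\le C}\phi(v-\Delta)$, which is integrable in $v$. By (9) and dominated convergence, $\int(q_{J,C}-p_J)_+\to0$ for each $C$.

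Choose $C_J\to\infty$ so slowly that this still holds for $q_J=q_{J,C_J}$. For each fixed $v$, we then have $q_J/p_J\to1$ in $\nu_{J,0}$-probability. Lemma A.1 gives
$$\int(p_J-q_J)_+=\mathbb P'_J\big[(1-q_J/p_J)_+\big]\to0.$$
Thus $\mathbb P_J$ is within $o(1)$ of the measure with density $q_J$. As a function of $v$, $q_J$ is a multiple of the $N(\Delta_J+m_J,(I+V)^{-1})$ density. Inequality (6) now yields (14).

By (4), $x=\mathsf Gx+(b,-Sb)$ for some $b$. Direct substitution gives
$$
X_J(S^*f,f)=J^{-1/2}\sum_jf(Y_j,\theta_j)-\Delta_J^\top S^*f,\qquad X_J(b,-Sb)=b^\top(I+V)(u-m_J).
$$
So $X_J(\mathsf Gx)$ does not depend on $\psi$. By (14), the conditional law of $X_J(b,-Sb)$ given $\boldsymbol\theta$ is asymptotically centred normal, with variance
$$b^\top(I+V)b=\|x\|^2-\|\mathsf Gx\|^2.$$
This proves the second claim. ∎

The same identities show that $a^\top m_J=X_J(\mathsf G(a,0))$ for every $a\in\mathbb R^D$.

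### A.4 Weak convergence and the contraction of defects

Let $(X(x))_{x\in\mathcal H}$ be a centred Gaussian process with covariance $\langle x,x'\rangle$. Let $\mathcal F$ be the $L^2$ space that it generates, and put $e_x=\exp(iX(x)+\|x\|^2/2)$. We use two known results.

*Second quantization* [10, Chapter 4]. Each contraction $B$ of $\mathcal H$ defines a mean-preserving Markov operator $\Gamma(B)$ on $\mathcal F$, with $\Gamma(B)e_x=e_{Bx}$. The map $\Gamma$ respects products and adjoints, and $\|\Gamma(B)F\|\le\|B\|\|F\|$ for centred $F$. By Mehler's formula, $\Gamma(B)g(X(x))$ is the integral of $g$ against $N(X(Bx),\|x\|^2-\|Bx\|^2)$.

*Borell's inequality* [6]. Let $F,F'\in\mathcal F$ take values in $[0,1]$, with means $\Pr(Z>z)$ and $\Pr(Z'>w)$. If $(Z,Z')$ has correlation $r\in[0,1]$, then
$$\langle F,\Gamma(rI)F'\rangle\le\Pr(Z>z,\,Z'>w).$$
The infinite-dimensional case follows from the finite-dimensional one by martingale convergence.

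**Reduction to fixed data.** Choose a countable dense $\mathbb Q$-linear subspace $\mathcal H_0\subset\mathcal H$ that contains $\mathbb Q^D\oplus0$ and is stable under $\mathsf L,\mathsf L^*,\mathsf E,\mathsf G$. Every subsequence has a further subsequence along which the following hold almost surely:

- the limits in Lemmas A.2 and A.3, for all $x\in\mathcal H_0$;
- $\delta_J\to0$;
- the finite-dimensional laws of $(X_J(x))_{x\in\mathcal H_0}$ under $\pi_J$ converge to those of $X$.

For the last point, (12) and Fubini's theorem give subsequential convergence of the characteristic functions almost everywhere, which implies weak convergence.

It suffices to prove our bounds along such subsequences. We therefore fix the data and assume these three properties.

**Weak and strong convergence.** Following [13], write $F_J\rightharpoonup F\in\mathcal F$ if $\sup_J\|F_J\|<\infty$ and $\langle F_J,e_{J,x}\rangle\to\langle F,e_x\rangle$ for all $x\in\mathcal H_0$. The *defect* of such a sequence is
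$$\operatorname{def}(F_J)=\limsup_J\|F_J\|^2-\|F\|^2.$$
The convergence is *strong* if the defect is zero.

For a finite sum $T=\sum c_ke_{x_k}$ with $x_k\in\mathcal H_0$, put $T_J=\sum c_ke_{J,x_k}$. Such sums are dense in $\mathcal F$, and $\|T_J\|\to\|T\|$. Expanding the square gives
$$
\limsup_J\|F_J-T_J\|^2=\operatorname{def}(F_J)+\|F-T\|^2. \tag{15}
$$
In particular, defects are nonnegative. We record four facts.

(W1) Every norm-bounded sequence has a weakly convergent subsequence. This follows from a diagonal argument and the Riesz representation theorem.

(W2) If $F_J\rightharpoonup F$ and $F'_J\to F'$ strongly, then $\langle F_J,F'_J\rangle\to\langle F,F'\rangle$. To see this, approximate $F_J'$ by some $T_J$ using (15).

(W3) Let $x_1,\dots,x_k\in\mathcal H_0$, and let $g$ be bounded and almost surely continuous at $(X(x_1),\dots,X(x_k))$. Then $g(X_J(x_1),\dots,X_J(x_k))$ converges strongly, by convergence in law. Pairing with nonnegative functions of this form shows that weak limits inherit constant upper and lower bounds.

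(W4) Let $O_J$ be one of $L_J,E_J,G_J$, let $\mathsf O$ be the corresponding operator on $\mathcal H$, and let $F_J\rightharpoonup F$. Applying Lemmas A.2 and A.3 to $O_J^*$ gives $O_JF_J\rightharpoonup\Gamma(\mathsf O)F$. Applying them to $O_J$ and using (15) gives, for every $T$,
$$
\operatorname{def}(O_JF_J)\le\limsup_J\|O_J(F_J-T_J)\|^2. \tag{16}
$$
Letting $T\to F$ shows that $O_J$ does not increase the defect.

**Lemma A.4.** Let the $F_J$ be real and uniformly bounded, with $F_J\rightharpoonup F$.

(a) If each $F_J$ is a function of $\psi$, then $G_JF_J$ converges strongly.

(b) In general, $\operatorname{def}(P_JF_J)\le\bar\kappa^2\operatorname{def}(F_J)$.

*Proof.* (a) Regard $F_J$ as a function of $u$, extended by zero to $\mathbb R^D$. Let $g_J$ be its convolution with $N(0,(I+V)^{-1})$. By (14), $\|G_JF_J-g_J(m_J)\|\to0$.

The $g_J$ are uniformly bounded and uniformly Lipschitz. Hence every subsequence has a further one along which $g_J\to g$ locally uniformly, with $g$ bounded and continuous. Since $m_J$ is tight, $\|g_J(m_J)-g(m_J)\|\to0$.

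The coordinates of $m_J$ have the form $X_J(x)$ with $x\in\mathcal H_0$, so $g(m_J)$ converges strongly by (W3). By (W4) its limit is $\Gamma(\mathsf G)F$, whichever subsequence was taken.

(b) Replace $F_J$ by $G_JF_J$, which does not increase the defect. Then $G_JF_J=F_J$ and $\Gamma(\mathsf G)F=F$. Apply (a) to $E_JF_J$ and use (W2):
$$
\|E_JF_J\|^2=\langle F_J,G_JE_JF_J\rangle\to\langle F,\Gamma(\mathsf G)\Gamma(\mathsf E)F\rangle=\|\Gamma(\mathsf E)F\|^2.
$$
Thus $E_JF_J$ converges strongly. Combining (16), (13) and (15) gives
$$
\operatorname{def}(L_JF_J)\le\|\Gamma(\mathsf E)(F-T)\|^2+\bar\kappa^2\big(\operatorname{def}(F_J)+\|F-T\|^2\big).
$$
Let $T\to F$. ∎

### A.5 Proof of Theorem 3.1

**Upper bound in (ii).** Let $|F_J|\le1$ and $\pi_J(F_J)=0$. Pass to a subsequence along which $F_J\rightharpoonup F$ and $\|F_J\|\to c$. The limit $F$ is centred. By (W4) and Lemma A.4(b),
$$
\limsup_J\|P_J^tF_J\|^2\le\|\Gamma(\mathsf A^t)F\|^2+\bar\kappa^{2t}(c^2-\|F\|^2)\le(\|\mathsf A^t\|\vee\bar\kappa^t)^2c^2.
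$$
The $F_J$ were arbitrary, so
$$
\sup_{|F|\le1,\ \pi_J(F)=0}\Big\{\|P_J^tF\|-(\|\mathsf A^t\|\vee\bar\kappa^t)\|F\|\Big\}=o_P(1). \tag{17}
$$
If $h=d\mu/d\pi_J\le M$, then $\|h-1\|^2\le M-1$. For any set $U$,
$$\mu P_J^t(U)-\pi_J(U)=\big\langle h-1,\,P_J^t(\mathbf 1_U-\pi_J(U))\big\rangle,$$
and $\|\mathbf 1_U-\pi_J(U)\|\le1/2$. The bound follows from (17) and the Cauchy–Schwarz inequality.

**Upper bounds in (i) and (iii).** Take densities $h_J\le M$ and indicators $F_J$ that attain the relevant supremum up to $o(1)$. By (W1) and (W3), we may assume that they converge weakly to $h$ and $F$, with $0\le h\le M$, $\mathbb Eh=1$ and $0\le F\le1$.

In case (i), $F_J$ is a function of $\psi$, so $F=\Gamma(\mathsf E)F$, and we set $B=\mathsf A^t\mathsf E$. In case (iii), $\bar\kappa=0$, and we set $B=\mathsf A^t$. In both cases, Lemma A.4 shows that $P_J^tF_J\to\Gamma(B)F$ strongly. By (W2),
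$$\langle h_J-1,P_J^tF_J\rangle\to\langle h-1,\Gamma(B)F\rangle.$$

Let $r=\|B\|$. If $r=0$, this limit is zero. Otherwise $\Gamma(B)F=\Gamma(rI)F'$, where $F'=\Gamma(B/r)F$ takes values in $[0,1]$. Borell's inequality for $h/M$ and $F'$ bounds the limit by $\Psi_M(r)$.

**Lower bounds.** Take nonzero $x,x'\in\mathcal H_0$, a number $z<z_M$ and $w\in\mathbb R$. The law of $\pi_J$ conditioned on $\{X_J(x')>z\|x'\|\}$ is eventually at most $M\pi_J$. Start the chain from this law and test it on $\{X_J(x)>w\|x\|\}$. By (W2)–(W4) and Mehler's formula,
$$
\liminf_Jd_J(t,M)\ge\Pr(Z'>w\mid Z>z)-\Pr(Z'>w),
$$
where $(Z,Z')$ has correlation $\langle x',\mathsf A^tx\rangle/(\|x\|\|x'\|)$.

Letting $z\uparrow z_M$ and optimizing over $w,x,x'$ gives the lower bound $\Psi_M(\|\mathsf A^t\|)$. If $x\in\mathbb Q^D\oplus0$, the test set depends only on $\psi$. This gives the lower bound $\Psi_M(\|\mathsf A^t\mathsf E\|)$ for $d_J^\psi$.

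To obtain the term $\|K^t\|$, attach to each $Y_j$ an independent uniform sign $\zeta_j$. This changes neither the posterior nor the sampler, and (A1)–(A3) continue to hold. For $f\in H$, the function $\zeta f$ is orthogonal to $s$. In the enlarged model we therefore have
$$\mathsf G(0,\zeta f)=(0,\zeta f),\qquad \mathsf A^t(0,\zeta f)=(0,\zeta K^tf).$$
The lower bound just proved, applied to the enlarged model, is thus at least $\Psi_M(\|K^t\|)$.

**The norm in (iii).** Here $\mathsf L=\mathsf E$. By (4), $\mathsf{EGE}$ acts on $\mathbb R^D$ as $V(I+V)^{-1}$, which has norm $1-\gamma$. Hence
$$\|\mathsf A^t\|^2=\|(\mathsf{EG})^t(\mathsf{GE})^t\|=\|(\mathsf{EGE})^{2t-1}\|=(1-\gamma)^{2t-1}.\qquad∎$$

### A.6 Proof of Corollary 3.2

(a) For $x=(S^*f,f)$ we have $\|f\|^2\ge\gamma\|x\|^2$ and $\|\mathsf Lx\|^2\le\|x\|^2-(1-\kappa^2)\|f\|^2$. So both $\|\mathsf A\|^2$ and $\bar\kappa^2$ are at most $1-\gamma(1-\bar\kappa^2)$. Apply Theorem 3.1(ii).

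For (b) and (c) we use an argument of Halperin [9]. A positive semidefinite contraction $O$ satisfies $(I-O)^2\preceq I-O^2$. By telescoping, a product $W$ of $n$ such operators satisfies
$$
\|x-Wx\|^2\le n(\|x\|^2-\|Wx\|^2). \tag{18}
$$

(b) We claim that $\|K^t\|=1$ for all $t$. This is clear for self-adjoint $K$. In the product case, take unit vectors $f_k$ with $\|Kf_k\|\to1$. By (18), $\|f_k-Kf_k\|\to0$, and hence $\|K^tf_k\|\to1$. Theorem 3.1(ii) now gives $d_J(t,M)\ge1-1/M-o_P(1)$ for every $t$.

(c) Let $\mathcal N=\{(S^*f,f):Kf=f\}$. We claim that, for $x\in\mathbb R^D\oplus0$, the norm $\|\mathsf A^tx\|$ decreases to the norm of the projection of $x$ onto $\mathcal N$.

In the product case, (18) applies to $\mathsf A$ and gives $\mathsf A^t(I-\mathsf A)\to0$ strongly. For a contraction, the range of $I-\mathsf A$ is dense in $\ker(I-\mathsf A)^\perp$. Moreover, $\mathsf Ax'=x'$ forces $\|\mathsf Gx'\|=\|x'\|$ and hence $\mathsf Gx'=x'$. Thus $\ker(I-\mathsf A)=\mathcal N$, and the claim follows.

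In the self-adjoint case, put $\mathsf B=\mathsf{GLG}$. Then
$$
\mathsf{GA}^t=\mathsf B^t,\qquad\mathsf A^t=\mathsf{LB}^{t-1}\mathsf G. \tag{19}
$$
By the spectral theorem, $\|\mathsf A^tx\|$ tends to the norm of the projection of $x$ onto $\ker(I-\mathsf B)\oplus\ker(I+\mathsf B)$. If $\mathsf Bx'=\pm x'$, then $\mathsf Gx'=x'$ and $\mathsf Lx'=\pm x'$. The plus sign gives $\mathcal N$. With the minus sign, the first component of $x'$ vanishes, so $x'\perp x$. The claim follows again.

As $D$ is finite, $\|\mathsf A^t\mathsf E\|\to0$ if and only if $S^*f=0$ whenever $Kf=f$. Otherwise these norms stay bounded away from zero. Theorem 3.1(i) and Lemma 2.2 give the equivalence. For ergodic local kernels, $Kf=f$ with $f\in H$ forces $f=0$.

(d) Combine Theorem 3.1(iii) with the upper bound in Lemma 2.2. ∎

### A.7 Proof of Theorem 3.3

By (19), $\|\mathsf B\|^t\le\|\mathsf A^t\|\le\|\mathsf B\|^{t-1}$. Also $\|K^t\|=\kappa^t$, and $\|\mathsf B\|\le\|\mathsf A\|<1$ by the proof of Corollary 3.2(a). The bounds on $d_J$ therefore follow from Theorem 3.1(ii) once we show that $\rho=\|\mathsf B\|\vee\kappa$.

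The operator $\mathsf B$ vanishes on $\ker\mathsf G$ and satisfies $\mathsf B\succeq-\kappa I$. For $x=(S^*f,f)$,
$$
\langle x,(z-\mathsf B)x\rangle=\langle f,(z-K)f\rangle-(1-z)|S^*f|^2. \tag{20}
$$
Let $z\in(\kappa,1]$. Then $\|\mathsf B\|\le z$ if and only if (20) is nonnegative for every $f$. Substituting $f=(z-K)^{-1/2}g$ shows that this is equivalent to
$$(1-z)\,S^*(z-K)^{-1}S\preceq I.$$
Expanding the resolvent gives the condition in (2). Hence $\rho=\|\mathsf B\|\vee\kappa$.

When $\bar\kappa\le\rho$, Lemma 2.2 shows that $d_J(t,M)$ lies between $c\rho^t-o_P(1)$ and $c'\rho^{t-1}+o_P(1)$, with $c,c'>0$ depending only on $M$. Solving for $t$ and using monotonicity gives the bound on $t_J$.

Now let $K\succeq0$. The Rayleigh quotient of $\mathsf B$ at $(S^*f,f)$ is at least that of $K$ at $f$, so $\rho=\|\mathsf B\|$. By (20) with $z=1$,
$$
\frac1{1-\rho}=\sup_{f\neq0}\frac{\|f\|^2+|S^*f|^2}{\langle f,(I-K)f\rangle}.
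$$
Taken separately, the two terms have suprema $\tau_1$ and $\|S^*(I-K)^{-1}S\|=\tau_2$. This proves (5), the case $H=\{0\}$ being trivial. ∎

### A.8 Proof of Proposition 3.4

(a) Since $G_J'G_J=G_J$, we have $\|G'_JF_J-G_JF_J\|\le\|F_J-G_JF_J\|$. The right side tends to zero whenever $F_J$ converges strongly to a function fixed by $\Gamma(\mathsf G)$.

Take $F_J=\mathbf 1\{X_J(0,\zeta f)>w\|f\|\}$ in the enlarged model of Section A.5. Each $P_J^kF_J$ converges strongly to a function of $X(0,\zeta K^kf)$, and $\Gamma(\mathsf G)$ fixes such functions. By induction, $\|(L_JG_J')^tF_J-P_J^tF_J\|\to0$. The proof of the lower bound $\Psi_M(\|K^t\|)$ therefore applies unchanged.

(b) We use the following result from [2]. Suppose that the Hessian of $U$ lies between two positive multiples of the identity. Then random walk Metropolis for $e^{-U}$, with fixed nondegenerate Gaussian increments, is positive semidefinite and has a positive spectral gap.

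In the coordinate $u$, the increments have a fixed covariance. Let $\kappa_0<1$ be the norm of the corresponding Metropolis kernel for the target $N(m_J,(I+V)^{-1})$; it does not depend on $m_J$.

Write $\lesssim$ for inequality up to an additive $o_P(1)$ that is uniform over centred $F$ with $|F|\le1$. Put
$$F'=G_J'F,\qquad\beta_1=\|F-G_JF\|,\qquad\beta_2=\|F'-E_JF'\|.$$
Applying (8) for each $\boldsymbol\theta$ and using (14) gives $\|F'-G_JF\|^2\lesssim\kappa_0^2\beta_1^2$. Since $G_JF'=G_JF$, this bound and (13) yield
$$
\|L_JG_J'F\|^2\lesssim\|F\|^2-c(\beta_1^2+\beta_2^2),\qquad c=1-(\kappa_0\vee\bar\kappa)^2.
$$

Next apply (17) to the exact sampler, with $t=1$ and the function $G_JF$. This gives $\|E_JG_JF\|^2\lesssim(1-\gamma)\|G_JF\|^2$, and therefore
$$
\sqrt\gamma\,\|G_JF\|\lesssim\|(I-E_J)G_JF\|\le\beta_1+\beta_2.
$$
Hence $\|F\|^2=\|G_JF\|^2+\beta_1^2\lesssim3(\beta_1^2+\beta_2^2)/\gamma$. It follows that
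$$\|L_JG'_JF\|^2\lesssim(1-c\gamma/3)\|F\|^2.$$

For the random scan, use $\|\frac12(L_J+G'_J)F\|^2\le\frac12\|L_JF\|^2+\frac12\|G'_JF\|^2$. The same computation with $\beta_2=\|F-E_JF\|$ gives the factor $1-c\gamma/6$.

Both kernels preserve centring and the bound $|F|\le1$. We may therefore iterate $t$ times and conclude as after (17), with $r=(1-c\gamma/6)^{1/2}$. ∎

### A.9 Proofs of Propositions 4.1 and 4.2

In all cases, (A2) and (A3) follow from Lemma 2.1.

*Proposition 4.1(a).* The likelihood is at most one, so a proposal $\theta'$ is accepted with probability at least $p(y\mid\theta')$. This gives the familiar minorization $K_{\psi,y}(\theta,\cdot)\ge p(y\mid\psi)\pi_{\psi,y}$; see [15]. Consequently $\|K_{\psi,y}\|\le1-p(y\mid\psi)$. On the finite support of $Q$, the numbers $p(y\mid\psi)$ are positive and continuous at $\psi^*$. Hence $\bar\kappa<1$.

*Proposition 4.1(b).* Write $\pi_{\psi,y}\propto e^{-U}$. Since $\tau\le U''\le\tau+m/4$ and $y$ takes finitely many values, the result of [2] quoted above gives $\kappa<1$.

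It remains to prove that $\|K_{\psi,y}\|$ is continuous at $\psi^*$. Let $q$ be the increment density and put $w_\psi(x,z)=U(x+z)-U(x)$. Conjugation by $\sqrt{\pi_{\psi,y}}$ turns the kernel into the following operator on $L^2(dx)$:
$$
g(x)\mapsto g(x)+\int q(z)\Big[e^{-|w_\psi(x,z)|/2}g(x+z)-\big(1\wedge e^{-w_\psi(x,z)}\big)g(x)\Big]dz.
$$
For fixed $z\ne0$ we have $w_\psi(x,z)=\tau zx+O(1)$, uniformly in $x$ and in $\psi$ near $\psi^*$. The functions $e^{-|w|/2}$ and $1\wedge e^{-w}$ are continuous on $[-\infty,\infty]$. Both coefficients therefore converge uniformly in $x$ as $\psi\to\psi^*$.

By dominated convergence in $z$, the operator is norm continuous at $\psi^*$. So is the projection onto $\sqrt{\pi_{\psi,y}}$. The norm of their difference is $\|K_{\psi,y}\|$, so $\bar\kappa=\kappa$.

*Proposition 4.2.* The marginal probabilities $p(y\mid\psi)$ are positive and smooth, and $\mathbb E_\psi Y$ has positive derivative. The Fisher information is therefore positive, and the sample mean provides uniformly consistent tests of $\psi^*$ against $|\psi-\psi^*|\ge\delta$. The Bernstein–von Mises theorem [19, Theorem 10.1] gives (A1).

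The local kernels are irreducible, so Corollary 3.2(c) gives $t_J^\psi=O_P(1)$. The claim for the exact sampler follows from Corollary 3.2(a).

For $y=m$, the density $\pi_{\psi^*,m}(x)$ is of order $x^{-\alpha-1}$ as $x\to\infty$. The variance of $\mathbf 1_{(n,\infty)}$ is thus of order $n^{-\alpha}$. Its Dirichlet form is at most
$$\sup_{x>n}\pi_{\psi^*,m}(x)\int|z|q(z)\,dz=O(n^{-\alpha-1}).$$
Hence $\|K_{\psi^*,m}\|=1$. Since $Q(\{m\})>0$, we have $\kappa=1$, and Corollary 3.2(b) applies. ∎
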